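# The Optimal Uncertainty Tube for Subspace Tracking & Online System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a time-varying subspace can be tracked from one sample per time step, under bounded measurement error, bounded drift and persistent excitation. In this setting, Sasfi, Padoan, Markovsky and Dörfler certified an uncertainty tube for their gradient-based algorithm GREAT. We prove that a single power iteration per sample yields a smaller tube under weaker conditions, with no transient. Among radii valid at all times, ours is exactly minimax optimal when either the error or the drift vanishes, and it is optimal within a factor $1+\sqrt2$ otherwise. The admissible initial error is sharp as well. For the unmodified GREAT algorithm, we enlarge the step size, remove the condition number from the noise term, and show that the optimal order is attained.

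**Index terms:** subspace tracking, time-varying systems, system identification, minimax estimation.

## I. Introduction

The finite-horizon trajectories of a linear system form a subspace, and many data-driven control methods use this subspace as their model [2], [3]. When the system varies in time, the subspace moves and has to be tracked. A robust controller then needs a guaranteed bound on the tracking error, and any slack in that bound makes the controller more conservative.

Sasfi et al. [1] gave such a bound for the Grassmannian Recursive Algorithm for Tracking (GREAT), which takes $K$ gradient steps per sample on a window of $T$ samples. Their main theorem requires neither independent samples nor a noise distribution. Its radius grows with the subspace dimension $d$, its noise term carries the condition number $\kappa$ of the signal, and its lag term is of order $\kappa^4/K$ times the drift. The theorem does not say which of these features are unavoidable.

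Later work extends the method in other directions. Jin and Coulson [4] optimize over flags and inherit the guarantee of [1] when the dimension is known. Bharadwaj et al. [5] propose a min-max variant and leave its convergence open. Their Lemma 4.5 bounds the error of an exact singular value decomposition (SVD) of the window by a noise-to-signal ratio. Combined with the noise bound of [1], this is the best earlier bound we know in this setting. It still grows with $d$, and it has no matching lower bound. Grassmannian gradient descent for a fixed matrix is analyzed in [6].

Tracking by power iterations is classical [7], [8], and we claim no novelty for the iteration itself. The analyses in [9], [10] allow arbitrary perturbations and give geometric convergence to an error floor. Bienstock et al. [11] obtain minimax rates under drift for independent sub-Gaussian samples. Cai and Zhang [12] obtain perturbation bounds that are optimal up to constants for a fixed singular subspace. These results do not give the optimal tube for the deterministic problem of [1].

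Our contributions are as follows. Let $\epsilon$ bound the measurement error, let $c$ bound the drift per step, and let $\underline\sigma$ be the excitation level.

- We prove that one power iteration per sample keeps the error below
$$
r_\star=\frac{\kappa+\kappa^{-1}}{2}\tan\omega+\frac{\epsilon\sqrt T}{\underline\sigma\cos\omega},\qquad \omega=(T-1)\arcsin c,
$$
from the first update on (Theorem 1). The result applies whenever the theorem of [1] does, and it then reduces the ultimate radius by a factor of at least $2\kappa$ (Corollary 1).
- We prove lower bounds for all estimators, which show that neither coefficient of $r_\star$ can be reduced (Theorem 2).
- We sharpen the guarantee for GREAT itself (Theorem 3).

The analysis rests on a geometric fact: a power iteration maps a large neighborhood of the true subspace into an explicit ellipsoid, in one step and with no higher-order remainder.

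Section II fixes notation, and Section III states the problem and the result of [1]. Section IV presents our results, Section V evaluates them on an example, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The set of $d$-dimensional subspaces of $\mathbb R^n$ is $\operatorname{Gr}(n,d)$, where $1\le d<n$. A subspace $\mathbf U$ has an orthonormal basis $U$ and projections $P_{\mathbf U}=UU^\top$ and $P_{\mathbf U}^\perp=I-P_{\mathbf U}$.

### B. Subspaces

For subspaces with principal angles $\theta_1\le\dots\le\theta_d$, define
$$
\vartheta=\theta_d,\qquad d_2=\Big(\sum_i\sin^2\theta_i\Big)^{1/2},\qquad \tau=\Big(\sum_i\tan^2\theta_i\Big)^{1/2}.
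$$
The largest angle $\vartheta$ and the chordal distance $d_2(\mathbf U,\mathbf V)=\|P_{\mathbf U}^\perp V\|_F$ are metrics. The gap metric is $\sin\vartheta$. We have $\sin\vartheta\le d_2\le\tau$ and $\tan\vartheta\le\tau$. We will bound $\tau$ from above and $\vartheta$ from below, which is the stronger statement in each direction.

### C. Grassmannian geometry

Choose orthonormal coordinates in which $\mathbf U=\mathbb R^d\times\{0\}$. Each subspace at an angle $\vartheta<\pi/2$ from $\mathbf U$ is a graph $\mathbf G(X)=\operatorname{span}\begin{bmatrix}I\\X\end{bmatrix}$, and
$$
\|X\|_2=\tan\vartheta(\mathbf G(X),\mathbf U),\qquad \|X\|_F=\tau(\mathbf G(X),\mathbf U).
$$
The matrix $\begin{bmatrix}-X^\top\\ I\end{bmatrix}(I+XX^\top)^{-1/2}$ is an orthonormal basis of $\mathbf G(X)^\perp$. Hence
$$
\begin{aligned}
\Big\|P_{\mathbf G(X)}^\perp\begin{bmatrix}a\\y\end{bmatrix}\Big\|_2&=\|(I+XX^\top)^{-1/2}(y-Xa)\|_2,\\
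d_2(\mathbf G(X),\mathbf G(X'))&=\|(I+XX^\top)^{-1/2}(X'-X)(I+X'^\top X')^{-1/2}\|_F .
\end{aligned}\tag{1}
$$
A tangent vector at $\mathbf\Gamma$ is a matrix $H$ with $\Gamma^\top H=0$. If $H=Q_1\Sigma Q_2^\top$ is a thin SVD, the geodesic $\operatorname{Exp}_{\mathbf\Gamma}(sH)$ has the orthonormal basis [14, Eq. (2.65)]
$$
\Gamma(s)=\big(\Gamma Q_2\cos(s\Sigma)+Q_1\sin(s\Sigma)\big)Q_2^\top. \tag{2}
$$

## III. Problem setup

### A. Problem formulation

At each time $t\ge1$ we observe a sample $u_t\in\mathbb R^n$ associated with an unknown $\mathbf U_t\in\operatorname{Gr}(n,d)$. For a window length $T\ge d$, let $W_t=[u_{t-T+1}\ \cdots\ u_t]$. We use the first three assumptions of [1].

**Assumption 1.** $\|P_{\mathbf U_t}^\perp u_t\|_2\le\epsilon$ for all $t$.

**Assumption 2.** $d_2(\mathbf U_t,\mathbf U_{t+1})\le c<1$ for all $t$.

**Assumption 3.** $0<\underline\sigma\le\sigma_d(P_{\mathbf U_t}W_t)\le\sigma_1(P_{\mathbf U_t}W_t)\le\overline\sigma$ for all $t\ge T$.

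An *instance* is a sequence $(\mathbf U_t,u_t)_{t\ge1}$ satisfying these assumptions. An *estimator* is any rule that computes $\hat{\mathbf U}_t$ from the constants, the samples $u_1,\dots,u_t$, and an initial estimate $\hat{\mathbf U}_{t_0}$, where $t_0\ge T-1$.

**Problem 1.** Find the smallest error that an estimator can guarantee on all instances, and attain it using only $\hat{\mathbf U}_{t-1}$ and $W_t$ at time $t$.

Throughout, $\kappa=\overline\sigma/\underline\sigma$, $\varphi=\arcsin c$, $\omega=(T-1)\varphi$, and
$$
r_c=\frac{\kappa+\kappa^{-1}}2\tan\omega,\qquad r_\epsilon=\frac{\epsilon\sqrt T}{\underline\sigma},\qquad r_\star=r_c+\frac{r_\epsilon}{\cos\omega}. \tag{3}
$$
If $\omega\ge\pi/2$, we set $r_\star=\infty$. Assumption 2 implies $\vartheta(\mathbf U_t,\mathbf U_{t+1})\le\varphi$.

### B. Online system identification and the guarantee for GREAT

In system identification, $u_t$ stacks the latest inputs and outputs of a linear time-varying system, $\mathbf U_t$ is the set of its trajectories on that interval, and $W_t$ is a block Hankel matrix. Assumption 3 then expresses persistency of excitation. GREAT obtains $\hat{\mathbf U}_t$ from $\hat{\mathbf U}_{t-1}$ by $K$ gradient steps on the cost $\|P_{\mathbf\Gamma}^\perp W_t\|_F^2$:
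$$
\mathbf\Gamma^+=\operatorname{Exp}_{\mathbf\Gamma}\big(2\alpha P_{\mathbf\Gamma}^\perp W_tW_t^\top\Gamma\big). \tag{4}
$$

The only result of [1] on which our proofs rely is its Lemma 2. With $D=\operatorname{diag}(T-1,\dots,1,0)$, it states that
$$
\|P_{\mathbf U_t}^\perp W_t\|_F\le\delta_t:=c\|W_tD\|_F+\epsilon\sqrt T\,\big(c(T-1)+1\big). \tag{5}
$$

For comparison, we recall the main theorem of [1]. Let $\bar\delta=\sup_{t>t_0}\delta_t$, $0<\alpha<\underline\sigma^2/(2\overline\sigma^4)$, $c\le r_{\rm b}<1$, and
$$
\begin{aligned}
\tilde\rho&=1-4(1-r_{\rm b}^2)(\alpha\underline\sigma^2-2\alpha^2\overline\sigma^4),\\
\gamma&=8\alpha r_{\rm b}\overline\sigma(1+4\alpha\overline\sigma^2)\bar\delta+\big(4\alpha r_{\rm b}+16\alpha^2\overline\sigma^2(r_{\rm b}+2)\big)\bar\delta^2+32\alpha^2\overline\sigma\bar\delta^3+8\alpha^2\bar\delta^4 .
\end{aligned}
$$
Assumption 4 of [1] requires
$$
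d_2(\hat{\mathbf U}_{t_0},\mathbf U_{t_0+1})\le r_{\rm b},\qquad \frac{\gamma}{1-\tilde\rho}+\frac{c(2r_{\rm b}-c)}{1-\tilde\rho^K}\le r_{\rm b}^2 . \tag{6}
$$
Theorem 1 of [1] then bounds $d_2(\hat{\mathbf U}_t,\mathbf U_t)^2$ by a quantity that converges geometrically to
$$
r_{\rm G}^2:=\frac{\gamma}{1-\tilde\rho}+\frac{\tilde\rho^K}{1-\tilde\rho^K}\,c(2r_{\rm b}-c). \tag{7}
$$

## IV. Subspace tracking with optimal guarantees

### A. Separating signal from noise and drift

Fix $t\ge T$, take coordinates with $\mathbf U_t=\mathbb R^d\times\{0\}$, and write $W_t=\begin{bmatrix}A\\N\end{bmatrix}$. The singular values of $A\in\mathbb R^{d\times T}$ lie in $[\underline\sigma,\overline\sigma]$. For $Z\in\mathbb R^{(n-d)\times d}$, define the ellipsoid
$$
\mathcal E(Z)=\{X:\ \|(X-Z)A\|_F\le\|N-ZA\|_F\}.
$$
The choice $Z=0$ treats all of $N$ as noise. A center halfway along the path of the subspace does better, because the residual then contains only half of each increment of the path.

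**Lemma 1 (Noise bound).** Let Assumptions 1–3 hold.

1. Every $X\in\mathcal E(0)$ satisfies $\|X\|_F\le\delta_t/\underline\sigma$.
2. If $\omega<\pi/2$, there is a $Z$ such that every $X\in\mathcal E(Z)$ satisfies $\|X\|_F\le r_\star$. Moreover,
$$
\|N\|_F/\underline\sigma\le\kappa\tan\omega+r_\epsilon/\cos\omega\le2r_\star. \tag{8}
$$

### B. One power iteration on the Grassmannian

We replace (4) by
$$
\mathbf\Gamma^+=\operatorname{span}(W_tW_t^\top\Gamma)=\operatorname{span}\big(\Gamma+P_{\mathbf\Gamma}^\perp W_tW_t^\top\Gamma\,(\Gamma^\top W_tW_t^\top\Gamma)^{-1}\big). \tag{9}
$$
The second form shows that this is the gradient step of GREAT with a $d\times d$ preconditioner in place of the step size. The next lemma is the key to our analysis.

**Lemma 2 (Single step bound).** Let $A$ have full row rank, and suppose that $\|X\|_F\le r$ for all $X\in\mathcal E(Z)$. If $\mathbf\Gamma=\mathbf G(Y)$ with $r\|Y\|_2<1$, then $W_tW_t^\top\Gamma$ has rank $d$, and $\mathbf\Gamma^+=\mathbf G(X^+)$ with $X^+\in\mathcal E(Z)$.

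The conclusion does not depend on $Y$. The center $Z$ is used only in the analysis, so the algorithm need not know it.

### C. Tracking of time-varying subspaces

> **Algorithm 1.**
> **Input:** initial estimate $\hat{\mathbf U}_{t_0}$, window length $T$.
> **For** $t=t_0+1,t_0+2,\dots$, let $\hat U_t$ be an orthonormal basis of $\operatorname{span}(W_tW_t^\top\hat U_{t-1})$.
> **Output:** the estimates $\hat{\mathbf U}_t$.

The algorithm uses none of the constants $\epsilon,c,\underline\sigma,\overline\sigma$. With a rank-two update of $W_tW_t^\top$, it costs $O(n^2d)$ operations per sample, as does one inner iteration of GREAT.

**Theorem 1 (Uncertainty quantification).** Let Assumptions 1–3 hold, and set $r_t=\min\{r_\star,\delta_t/\underline\sigma\}$ and $r=\sup_{t>t_0}r_t$. Suppose that
$$
2\arctan r+\varphi<\frac\pi2,\qquad \vartheta(\hat{\mathbf U}_{t_0},\mathbf U_{t_0+1})<\frac\pi2-\arctan r. \tag{10}
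$$
Then Algorithm 1 is well defined, and for every $t>t_0$,
$$
d_2(\hat{\mathbf U}_t,\mathbf U_t)\le\tau(\hat{\mathbf U}_t,\mathbf U_t)\le r_t\le r_\star . \tag{11}
$$

Condition (10) restricts only the largest principal angle, so the initial chordal error may be close to $\sqrt{\min\{d,n-d\}}$. If $c=\epsilon=0$, the first estimate is already exact.

**Corollary 1 (Comparison with [1]).** Under Assumptions 1–3, condition (6) implies (10), and
$$
r_{\rm G}\ge2\kappa\,\frac{\bar\delta}{\underline\sigma}+\Big(\frac{2\kappa^4}{K}-1\Big)_{\!+}c\ \ge\ 2\kappa r. \tag{12}
$$
Furthermore, every instance satisfies
$$
\bar\delta/\underline\sigma\ge c(T-1)\sqrt{d/3}+r_\epsilon . \tag{13}
$$

**Remark 1.** For the exact SVD of $W_t$, [5, Lemma 4.5] and (5) give the chordal bound $\delta_t/\sigma_d(W_t)\le\delta_t/\underline\sigma$. Theorem 1 attains $\delta_t/\underline\sigma$ in the stronger measure $\tau$, without an SVD. It also gives the radius $r_\star$, which does not depend on $d$, whereas the drift term in (13) grows as $\sqrt d$.

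**Remark 2.** As in the block power method [15], one may update only once every $T$ samples and accumulate $\sum_s u_s(u_s^\top\hat U)$ in between. This takes $O(nd)$ memory and $O(nd)$ amortized operations per sample. If (10) holds with $T\varphi$ in place of $\varphi$, the same proof gives (11) at the update times. The chordal error is then at most $r_\star+(T-1)c\le2r_\star$ at all times.

### D. Limits of tracking

The next result holds for estimators with unlimited memory and computation. Its proof uses the two-point argument of set-membership estimation [13].

**Theorem 2 (Lower bounds).** Let $d\ge2$ and $r_\star<1$, and fix any estimator. For each statement below, there are an instance and an initial estimate with $\vartheta(\hat{\mathbf U}_{t_0},\mathbf U_{t_0+1})\le\arctan r_\star$ for which it holds.

1. If $t_0=T-1$, then
$$
\tan\vartheta(\hat{\mathbf U}_T,\mathbf U_T)\ge\max\{r_c,r_\epsilon\}\ge\frac{r_\star}{1+\sqrt2}.
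$$
The maximum equals $r_\star$ when $c\epsilon=0$.
2. If $c=0$, then $\limsup_{t\to\infty}\tan\vartheta(\hat{\mathbf U}_t,\mathbf U_t)\ge r_\star$.
3. If $c>0$ and $\kappa\ge\sqrt2$, then $\hat{\mathbf U}_{t_0}=\mathbf U_{t_0}$ and
$$
\limsup_{t\to\infty}\tan\vartheta(\hat{\mathbf U}_t,\mathbf U_t)\ge\max\{\kappa\omega/4,\ r_\epsilon\}\ge r_\star/6 .
$$

Suppose that $d\ge2$, $c\epsilon=0$ and $2\arctan r_\star+\varphi<\pi/2$. By Theorems 1 and 2, the smallest radius that can be guaranteed for all $t\ge T$ is

- exactly $r_\star$ in the measure $\tau$,
- exactly $r_\star/\sqrt{1+r_\star^2}$ in the gap metric,
- between these two values in the chordal metric.

Thus the condition number is unavoidable in the drift term and unnecessary in the noise term. Statement 3 shows that neither a long history nor a perfect initial estimate changes the order of the error.

**Remark 3.** The initial condition in (10) is sharp for Algorithm 1. In the instances that prove statement 1 with $c\epsilon=0$ and $r_\star>0$, the subspace $\mathbf S(x,\pi/2)$ defined in the Appendix makes the angle $\pi/2-\arctan r_\star$ with $\mathbf U_T$. It contains a vector orthogonal to all columns of $W_T$, so (9) loses rank there.

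### E. Gradient descent on the Grassmannian

We return to the unmodified update (4). Let $\delta$ bound $\|P_{\mathbf U_t}^\perp W_t\|_F$ for all $t>t_0$, and set $\eta=\delta/\underline\sigma$. By (5) and (8), we may take $\eta\le\min\{\bar\delta/\underline\sigma,\,2r_\star\}$.

**Lemma 3 (Single step decay bound).** Let Assumption 3 hold, and let
$$
0<r_{\rm b}<\frac1{\sqrt2},\qquad 0<\alpha\le\frac{1-2r_{\rm b}^2}{2(\overline\sigma^2+\delta^2)}. \tag{14}
$$
If $d_2(\mathbf\Gamma,\mathbf U_t)\le r_{\rm b}$, then the update (4) satisfies
$$
d_2(\mathbf\Gamma^+,\mathbf U_t)^2\le(1-2\alpha\underline\sigma^2)\,d_2(\mathbf\Gamma,\mathbf U_t)^2+2\alpha\delta^2 .
$$

**Theorem 3 (Convergence of GREAT).** Let Assumptions 1–3 and (14) hold, and set $\lambda=(1-2\alpha\underline\sigma^2)^{K/2}$. Suppose that $d_2(\hat{\mathbf U}_{t_0},\mathbf U_{t_0+1})\le r_{\rm b}$ and $\eta+c/(1-\lambda)\le r_{\rm b}$. Then the GREAT estimates satisfy, for all $t>t_0$,
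$$
d_2(\hat{\mathbf U}_t,\mathbf U_t)\le\eta+\lambda^{t-t_0}(r_{\rm b}-\eta)+\frac{\lambda c}{1-\lambda}. \tag{15}
$$
For $r_{\rm b}=1/2$ and the largest step size in (14), the ultimate bound is at most $\eta+5\kappa^2c/K$.

Compared with (12), the noise term loses the factor $2\kappa$, and the lag term has $\kappa^2$ in place of $\kappa^4$. If $\eta\le2r_\star$, $T\ge2$ and $K\ge\kappa/(T-1)$, the last bound is at most $12r_\star$. Hence GREAT also attains the optimal order. Theorem 3 requires $r_{\rm b}<1/\sqrt2$, whereas Theorem 1 covers the whole range $r_{\rm b}<1$ of [1].

## V. Numerical case study

We evaluate the bounds for the constants of the synthetic example in [1]:
$$
d=3,\quad T=100,\quad c=5\cdot10^{-5},\quad \epsilon=10^{-3},\quad \underline\sigma=8.49,\quad \overline\sigma=11.28,\quad r_{\rm b}=0.1,\quad K=10.
$$
The entries below come from the formulas, not from simulation. The first uses (13) and inequality (19) of the Appendix, and the second uses (8).

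| Guarantee | Radius |
|---|---|
| Ultimate bound of [1], any permitted step size | $\ge4.0\cdot10^{-2}$ |
| Ultimate bound of Theorem 3, with the step size $\alpha=1.11\cdot10^{-3}$ used in [1] | $7.8\cdot10^{-3}$ |
| Theorem 1, at every time | $6.3\cdot10^{-3}$ |
| Lower bound of Theorem 2, statement 1 | $5.15\cdot10^{-3}$ |

## VI. Conclusions

One power iteration per sample tracks a moving subspace within an explicit tube, from the first update and from a sharp set of initial estimates. As a bound valid at all times, its radius is exactly optimal under noise alone and under drift alone.

Some questions remain. When noise and drift are both present, we determine the optimal radius only within a factor $1+\sqrt2$. For $c>0$, we determine the ultimate radius only within a factor $6$, and only for $\kappa\ge\sqrt2$. Finally, our lower bounds concern the general instances of Problem 1. Data with Hankel structure satisfy our upper bounds but may permit smaller tubes.

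## Appendix

### Proof of Lemma 1

Statement 1 follows from $\underline\sigma\|X\|_F\le\|XA\|_F\le\|N\|_F\le\delta_t$. We prove statement 2 in three parts, with $M=AA^\top$.

**Part I: length of the path.** For $0\le j<T$ we have $\vartheta(\mathbf U_{t-j},\mathbf U_t)\le j\varphi<\pi/2$. Hence $\mathbf U_{t-j}=\mathbf G(X_j)$, with $X_0=0$ and $\|X_j\|_2\le\tan(j\varphi)$. Let $\Delta_j=X_j-X_{j-1}$. By (1) and Assumption 2,
$$
\|\Delta_j\|_F\le\frac{\sin\varphi}{\cos((j-1)\varphi)\cos(j\varphi)}=\tan(j\varphi)-\tan((j-1)\varphi).
$$
Therefore $\sum_{j=1}^{T-1}\|\Delta_j\|_F\le\tan\omega$. Write $u_{t-j}=\begin{bmatrix}a_j\\X_ja_j+g_j\end{bmatrix}$. By (1) and Assumption 1, $\|g_j\|_2\le\epsilon/\cos\omega$.

**Part II: choice of the center.** Let $Z=\frac12X_{T-1}=\frac12\sum_i\Delta_i$. Then
$$
X_j-Z=\tfrac12\sum_{i\le j}\Delta_i-\tfrac12\sum_{i>j}\Delta_i .
$$
Thus $N-ZA=\frac12\sum_i\Delta_iAS_i+G$, where each $S_i$ is diagonal with entries $\pm1$, and $G$ has the columns $g_j$. It follows that
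$$
\nu:=\|N-ZA\|_F\le\frac12\sum_i\|\Delta_iM^{1/2}\|_F+\frac{\epsilon\sqrt T}{\cos\omega}. \tag{16}
$$
Adding $\|ZA\|_F\le\frac12\overline\sigma\tan\omega$ to (16) gives (8).

**Part III: size of the ellipsoid.** We first show the Kantorovich-type inequality
$$
\langle\Delta,R\rangle+\|\Delta M^{1/2}\|_F\|RM^{-1/2}\|_F\le(\kappa+\kappa^{-1})\|\Delta\|_F\|R\|_F . \tag{17}
$$
By scaling, assume $\|\Delta\|_F=\|R\|_F=1$. Let $\mu_k\in[\kappa^{-1},\kappa]$ be the eigenvalues of $M/(\underline\sigma\,\overline\sigma)$. Let $p_k$ and $q_k$ be the norms of $\Delta$ and $R$ applied to the corresponding orthonormal eigenvectors. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, the left side of (17) is at most
$$
\sum_kp_kq_k+\frac12\sum_k\Big(\mu_kp_k^2+\frac{q_k^2}{\mu_k}\Big)=\frac12\sum_k\Big(\sqrt{\mu_k}\,p_k+\frac{q_k}{\sqrt{\mu_k}}\Big)^2\le\frac12\sum_k(\mu_k+\mu_k^{-1})(p_k^2+q_k^2).
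$$
The last sum is at most $\kappa+\kappa^{-1}$, which proves (17).

Now let $X\in\mathcal E(Z)$ and $\|R\|_F=1$. Since $\|(X-Z)M^{1/2}\|_F\le\nu$, inequalities (16) and (17) give
$$
\langle X,R\rangle\le\langle Z,R\rangle+\nu\|RM^{-1/2}\|_F\le\frac{\kappa+\kappa^{-1}}2\sum_i\|\Delta_i\|_F+\frac{\epsilon\sqrt T}{\underline\sigma\cos\omega}\le r_\star .
$$
Maximizing over $R$ completes the proof. ∎

### Proof of Lemma 2

Let $M=AA^\top$, $\tilde A=M^{-1/2}A$, $\tilde N=N-ZA$ and $\nu=\|\tilde N\|_F$. The rows of $\tilde A$ are orthonormal. For every $X\in\mathcal E(Z)$ we have $\|Y^\top X\|_2<1$, so $I+Y^\top X$ is invertible. In particular, we can define
$$
L=M^{-1/2}(I+Y^\top Z)^{-1}Y^\top .
$$

**Part I: a small-gain argument.** We claim that $\nu\|L\|_2<1$. Otherwise, choose unit vectors $v,w$ with $Lv=\|L\|_2w$, and set $R=-vw^\top/\|L\|_2$. Then $\|R\|_F\le\nu$, so $X=Z+RM^{-1/2}\in\mathcal E(Z)$. However,
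$$
(I+Y^\top X)M^{1/2}=(I+Y^\top Z)M^{1/2}(I+LR),\qquad (I+LR)w=0 .
$$
This contradicts the invertibility of $I+Y^\top X$.

**Part II: the new iterate.** With $Q=\tilde A+L\tilde N$, we have
$$
[\,I\ \ Y^\top]\,W_t=A+Y^\top N=(I+Y^\top Z)M^{1/2}Q .
$$
Hence $W_tW_t^\top\Gamma$ and $W_tQ^\top$ have the same span. Put
$$
N_1=\tilde N\tilde A^\top,\qquad S=\tilde N(I-\tilde A^\top\tilde A)\tilde N^\top\succeq0,\qquad B=N_1L,
$$
so that $\nu^2=\|N_1\|_F^2+\operatorname{tr}S$. By Part I, $I+LN_1$ and $I+B$ are invertible. Moreover,
$$
\tilde AQ^\top=(I+LN_1)^\top,\qquad \tilde NQ^\top=N_1(I+LN_1)^\top+SL^\top .
$$
Thus $AQ^\top$ is invertible, and $\mathbf\Gamma^+=\mathbf G(X^+)$ with $X^+=NQ^\top(AQ^\top)^{-1}$. Substituting $N=ZA+\tilde N$ gives
$$
(X^+-Z)M^{1/2}=N_1+S\Phi^\top,\qquad \Phi:=(I+LN_1)^{-1}L=L(I+B)^{-1}. \tag{18}
$$

**Part III: the norm bound.** Using $S^2\preceq\|S\|_2S$ and $N_1\Phi=B(I+B)^{-1}$, we obtain
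$$
\begin{aligned}
\nu^2-\|N_1+S\Phi^\top\|_F^2
&=\operatorname{tr}S-2\operatorname{tr}(SN_1\Phi)-\operatorname{tr}(\Phi S^2\Phi^\top)\\
&\ge\operatorname{tr}\Big(S\big[I-N_1\Phi-(N_1\Phi)^\top-\|S\|_2\Phi^\top\Phi\big]\Big)\\
&=\operatorname{tr}\Big(S\,(I+B)^{-\top}\big[I-B^\top B-\|S\|_2L^\top L\big](I+B)^{-1}\Big).
\end{aligned}
$$
The last bracket is positive definite, because
$$
\|B\|_2^2+\|S\|_2\|L\|_2^2\le\|L\|_2^2\big(\|N_1\|_F^2+\operatorname{tr}S\big)=\|L\|_2^2\nu^2<1 .
$$
The trace is therefore nonnegative. By (18), $\|(X^+-Z)A\|_F\le\nu$. ∎

### Proof of Theorem 1

We use induction on $t$, with the hypothesis $\vartheta(\hat{\mathbf U}_{t-1},\mathbf U_t)<\pi/2-\arctan r$. It holds for $t=t_0+1$ by (10).

Under this hypothesis, $\hat{\mathbf U}_{t-1}=\mathbf G(Y)$ in the coordinates of $\mathbf U_t$, and $r_t\|Y\|_2<1$. Lemma 1 provides a $Z$ such that $\|X\|_F\le r_t$ on $\mathcal E(Z)$. By Lemma 2, $\hat{\mathbf U}_t$ is well defined and $\tau(\hat{\mathbf U}_t,\mathbf U_t)\le r_t$. Finally, by (10),
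$$
\vartheta(\hat{\mathbf U}_t,\mathbf U_{t+1})\le\arctan r+\varphi<\pi/2-\arctan r .
$$
This closes the induction. ∎

### Proof of Corollary 1

Let $\bar\eta=\bar\delta/\underline\sigma\ge r$. Since $\gamma\ge8\alpha r_{\rm b}\overline\sigma\bar\delta$ and $1-\tilde\rho\le4(1-r_{\rm b}^2)\alpha\underline\sigma^2$,
$$
r_{\rm G}^2\ge\frac{\gamma}{1-\tilde\rho}\ge\frac{2r_{\rm b}\kappa\bar\eta}{1-r_{\rm b}^2}. \tag{19}
$$
Condition (6) gives $r_{\rm G}\le r_{\rm b}$. If $r_{\rm G}=0$, then $\bar\delta=c=0$, and both (10) and (12) are immediate. Otherwise, (19) yields
$$
2\arctan r\le2\bar\eta\le r_{\rm b}(1-r_{\rm b}^2)<\sqrt{1-r_{\rm b}^2}\le\pi/2-\arcsin r_{\rm b}.
$$
Both $\varphi$ and the initial angle are at most $\arcsin r_{\rm b}$, so (10) holds.

Maximizing over $\alpha$ gives $1-\tilde\rho\le1/(2\kappa^4)$. Hence $\chi:=\tilde\rho^K/(1-\tilde\rho^K)\ge(2\kappa^4/K-1)_+$. By (7), (19) and $c\le r_{\rm b}$,
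$$
r_{\rm G}^2\ge r_{\rm b}(2\kappa\bar\eta+\chi c)\ge r_{\rm G}(2\kappa\bar\eta+\chi c),
$$
which proves (12).

For (13), note that $\|W_t\|_F^2\ge d\underline\sigma^2$ and that each sample passes through all $T$ positions of the window. Hence, for every integer $m\ge1$,
$$
\sum_{t=t_0+1}^{t_0+mT}\|W_tD\|_F^2\ge(m-1)\,d\underline\sigma^2\sum_{i=0}^{T-1}i^2 .
$$
Dividing by $mT$ and letting $m\to\infty$ gives $\sup_{t>t_0}\|W_tD\|_F^2\ge d\underline\sigma^2(T-1)^2/3$. Now use (5). ∎

### Proof of Theorem 2

Let $v_1,\dots,v_{d+1}$ be orthonormal, and let $\mathbf V=\operatorname{span}(v_1,\dots,v_d)$. The initial estimate is always $\mathbf V$. For a unit vector $x\in\mathbf V$, define
$$
\mathbf S(x,\theta)=(\mathbf V\cap x^\perp)\oplus\operatorname{span}(\cos\theta\,x+\sin\theta\,v_{d+1}).
$$
This is the hyperplane of $\operatorname{span}(v_1,\dots,v_{d+1})$ with normal $\cos\theta\,v_{d+1}-\sin\theta\,x$. Two such hyperplanes have at most one nonzero principal angle, namely the angle between their normal lines. We use four facts.

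- **(a)** A vector $u\in\mathbf V$ has distance $|x^\top u|\,|\sin\theta|$ from $\mathbf S(x,\theta)$.
- **(b)** If the columns of $W$ lie in $\mathbf V$, then $P_{\mathbf S(x,\theta)}W$ has the same singular values as $(I-(1-\cos\theta)xx^\top)W$.
- **(c)** $\vartheta(\mathbf S(x,\theta),\mathbf S(x',\theta'))\le|\theta-\theta'|+|\sin\theta|\,\angle(x,x')$.
- **(d)** Two vectors of length $\ell=\overline\sigma/\sqrt{1+\cos\beta}$ at an angle $\beta\in(0,\pi/2]$ form a matrix with singular values $\overline\sigma$ and $\overline\sigma\tan(\beta/2)$.

For $0\le\theta\le\pi/4$, the subspaces $\mathbf S(x,\pm\theta)$ are at the angle $2\theta$. Suppose that two instances share their samples up to time $t$ and have $\mathbf U_t^\pm=\mathbf S(x,\pm\theta)$. By the triangle inequality, the estimator errs by at least $\theta$ on one of them. If this situation occurs at all large $t$, one of the two instances has an error of at least $\theta$ infinitely often. We construct three such pairs, each with $\tan\theta\le r_\star<1$.

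**Part I: noise.** Let $\tan\theta=r_\epsilon$. Choose $G\in\mathbb R^{d\times T}$ with orthonormal rows and all entries of the first row equal to $1/\sqrt T$. Let the samples be $T$-periodic, with
$$
W_T=\underline\sigma\,[\,v_1/\cos\theta\ \ v_2\ \cdots\ v_d\,]\,G .
$$
Set $\mathbf U_t^\pm=\mathbf S(v_1,\pm\theta_t)$ with $0\le\theta_t\le\theta$. By (a), the measurement error is at most $\underline\sigma\tan\theta/\sqrt T=\epsilon$. By (b), the singular values in Assumption 3 are $\underline\sigma\cos\theta_t/\cos\theta$ and $\underline\sigma$.

The constant choice $\theta_t=\theta$ therefore gives two instances for all $c$ and $\kappa$. This proves statement 2 and the bound $r_\epsilon$ in statement 1.

If $c>0$ and $\kappa\ge\sqrt2$, then $\underline\sigma/\cos\theta\le\overline\sigma$. We may then take $\theta_t=0$ for $t\le t_0$ and increase it to $\theta$ in steps of at most $\varphi$. This proves the bound $r_\epsilon$ in statement 3.

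**Part II: drift within one window.** Let $c>0$, $\tan\theta=r_c$ and $\tan(\beta/2)=1/\kappa$. Then $\sin\beta=2/(\kappa+\kappa^{-1})$, so $\sin\beta\tan\theta=\tan\omega$. With $\ell$ as in (d), set
$$
u_1=\ell\Big(\cos\beta\,v_1+\frac{\sin\beta}{\cos\theta}\,v_2\Big),\qquad u_T=\ell v_1,\qquad u_j=\underline\sigma v_{j+1}\quad(2\le j\le d-1).
$$
The other samples up to time $T$ are zero. Let $\mathbf U_T^\pm=\mathbf S(v_2,\pm\theta)$, which contains $u_2,\dots,u_T$, and let $P$ be its projection. By (b) and (d), the $d$ nonzero singular values of $PW_T$ are $\overline\sigma,\underline\sigma,\dots,\underline\sigma$.

We have $\|Pu_1\|_2=\ell$ and $\|(I-P)u_1\|_2=\ell\tan\omega$, so $u_1$ makes the angle $\omega$ with $\mathbf U_T^\pm$. For $t<T$, obtain $\mathbf U_t^\pm$ from $\mathbf U_T^\pm$ by the plane rotation through $(T-t)\varphi$ that turns $Pu_1$ toward $(I-P)u_1$. Consecutive subspaces are at chordal distance $c$. The rotation fixes $v_3,\dots,v_d$, and $u_1\in\mathbf U_1^\pm$. Hence $u_t\in\mathbf U_t^\pm$ for all $t\le T$.

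For $t>T$, set $\mathbf U_t^\pm=\mathbf U_T^\pm$ and $u_t=Pu_{t-T}$. Then $PW_t$ is a column permutation of $PW_T$, so Assumption 3 continues to hold. The two instances share their samples up to time $T$, which proves the bound $r_c$ in statement 1.

**Part III: persistent drift.** Let $c>0$, $\kappa\ge\sqrt2$, $\tan\theta=\kappa\omega/4$ and $\tan(\beta/2)=1/(\kappa\cos\theta)\le1$. Put $h=\lfloor T/2\rfloor$, and define the times $s_{2i}=iT+1$ and $s_{2i+1}=iT+1+h$ for $i\ge0$. Consecutive times are at least $h$ apart, and every window contains exactly two of them, which are consecutive.

Let $\psi_t$ be piecewise linear with $\psi_{s_k}=k\beta$. With $\ell$ as in (d), set
$$
x_t=\cos\psi_t\,v_1+\sin\psi_t\,v_2,\qquad u_{s_k}=\ell\big(-\sin(k\beta)\,v_1+\cos(k\beta)\,v_2\big).
$$
Assign the samples $\overline\sigma v_3,\dots,\overline\sigma v_d$ to $d-2$ further residue classes modulo $T$, and let all other samples be zero. By (d), the $d$ nonzero singular values of every $W_t$ lie in $[\underline\sigma/\cos\theta,\overline\sigma]$.

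Let $\mathbf U_t^\pm=\mathbf S(x_t,\pm\theta_t)$ with $0\le\theta_t\le\theta$. Since $u_t\perp x_t$, there is no measurement error. Assumption 3 follows from (b). Using $\beta<2/(\kappa\cos\theta)$ and $2h\ge T-1$, we get
$$
\sin\theta\ \angle(x_t,x_{t+1})\le\frac{\beta\sin\theta}{h}<\frac{2\tan\theta}{\kappa h}=\frac{\omega}{2h}\le\varphi .
$$
The slack in this inequality does not depend on $t$. By (c), we can take $\theta_t=0$ for $t\le t_0$ and increase it to $\theta$ in finitely many steps without violating Assumption 2. This proves the bound $\kappa\omega/4$ in statement 3.

**Part IV: the ratios.** Since $\tan\omega\le r_\star<1$, we have $1/\cos\omega<\sqrt2$ and $\tan\omega\le4\omega/\pi$. Thus $r_\star\le r_c+\sqrt2\,r_\epsilon$, which gives the ratio in statement 1. If $\kappa\ge\sqrt2$, then $r_c\le\frac34\kappa\tan\omega\le\kappa\omega$. Hence $r_\star\le(4+\sqrt2)\max\{\kappa\omega/4,r_\epsilon\}$, which gives the ratio in statement 3. ∎

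### Proof of Lemma 3

Write $W=W_t$, $P=P_{\mathbf U_t}$, $P^\perp=I-P$, $\Pi=P_{\mathbf\Gamma}^\perp$ and $H=2\alpha\Pi WW^\top\Gamma$. Let $f(s)=\|P^\perp\Gamma(s)\|_F^2$ along the geodesic (2). Then $f(0)$ and $f(1)$ are the squared errors before and after the step.

The $i$-th column $y_i(s)$ of $\Gamma(s)Q_2$ satisfies $\|y_i'\|_2=\sigma_i(H)$ and $y_i''=-\sigma_i(H)^2y_i$. Hence $f''\le2\|H\|_F^2$, and
$$
f(1)\le f(0)+f'(0)+\|H\|_F^2 . \tag{20}
$$
Let $J=P-P^\perp$. Since $\langle P_{\mathbf\Gamma}W,\Pi W\rangle=0$,
$$
f'(0)=4\alpha\langle P^\perp P_{\mathbf\Gamma}W,\Pi W\rangle=-2\alpha\langle JP_{\mathbf\Gamma}W,\Pi W\rangle=-2\alpha\langle JW,\Pi W\rangle+2\alpha\langle J\Pi W,\Pi W\rangle .
$$
We have $\|\Pi U_t\|_F^2=f(0)$ and $\|P\Pi\|_2\le r_{\rm b}$. Therefore
$$
\begin{aligned}
\langle JW,\Pi W\rangle&=\|\Pi PW\|_F^2-\|\Pi P^\perp W\|_F^2\ge\underline\sigma^2f(0)-\delta^2,\\
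\langle J\Pi W,\Pi W\rangle&=2\|P\Pi W\|_F^2-\|\Pi W\|_F^2\le-(1-2r_{\rm b}^2)\|\Pi W\|_F^2 .
\end{aligned}
$$
Finally, $\|W\|_2^2\le\overline\sigma^2+\delta^2$ and (14) give $\|H\|_F^2\le2\alpha(1-2r_{\rm b}^2)\|\Pi W\|_F^2$. When these bounds are inserted into (20), the terms in $\|\Pi W\|_F^2$ cancel, and the claim follows. ∎

### Proof of Theorem 3

Let $q=1-2\alpha\underline\sigma^2\in(0,1)$. Suppose that an inner iterate has error at most $\eta+z$, where $0\le z\le r_{\rm b}-\eta$. By Lemma 3, the next iterate has squared error at most
$$
q(\eta+z)^2+(1-q)\eta^2\le(\eta+\sqrt q\,z)^2 .
$$
Thus $K$ steps reduce $z$ to $\lambda z$, and all inner iterates stay within the distance $r_{\rm b}$.

Define $z_{t_0+1}=r_{\rm b}-\eta$ and $z_{t+1}=\lambda z_t+c$. Since $c\le(1-\lambda)(r_{\rm b}-\eta)$, we have $z_t\le r_{\rm b}-\eta$ for all $t$. Induction and Assumption 2 give
$$
d_2(\hat{\mathbf U}_{t-1},\mathbf U_t)\le\eta+z_t,\qquad d_2(\hat{\mathbf U}_t,\mathbf U_t)\le\eta+\lambda z_t .
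$$
Summing the geometric series yields (15).

For the last claim, $\lambda\le e^{-K\alpha\underline\sigma^2}$ gives $\lambda/(1-\lambda)\le1/(K\alpha\underline\sigma^2)$. With $r_{\rm b}=1/2$ and $\alpha=1/(4(\overline\sigma^2+\delta^2))$, the right side equals $4(\kappa^2+\eta^2)/K$. This is at most $5\kappa^2/K$, because $\eta\le1/2$. ∎
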